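# Regret Matching⁺ in Population Network Games: Slow Turnover and Convergence to Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret matching⁺ (RM⁺) solves zero-sum games on average, but the policies it actually plays can cycle forever. This paper shows that heterogeneity in the agents' ages removes the cycling, with no change to the update rule. We study population network games in which a fraction $\delta_t$ of each population is replaced by newcomers before round $t$. If $\delta_t=ct^{-\gamma}$ with $0<c\le1$ and $0<\gamma<3/2$, then in every weighted zero-sum game real-time play approaches the set of Nash equilibria, outside a set of rounds of density zero. For $\gamma>1$, the total mass of newcomers can be arbitrarily small. The exponent $3/2$ is sharp: at that rate, rock-paper-scissors can stay away from equilibrium in every round. The convergence theorem allows sampled payoffs and also covers CFR⁺ and projected gradient ascent. Under a nondegeneracy condition on the sampling, RM⁺ has no exceptional rounds. The results rest on an inequality valid in all games: a population with turnover either nearly best-responds in real time or earns strictly more than every fixed action.

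## I. Introduction

A central aim of multi-agent learning is to predict what adaptive agents will do. Regret minimization gives a general answer for time averages, which approach Nash equilibrium in zero-sum games. Regret matching [2] and its clipped version RM⁺ [3] achieve this without a learning rate, and RM⁺ is the local update in the poker solver CFR⁺ [4].

Real-time behavior is a different matter, because the iterates of RM⁺ fail to converge even in $3\times3$ games [5], [6]. The known remedies change the algorithm. They add predictions or extragradient steps [6]–[9], or they regularize the payoffs [10].

Hu et al. [1] asked how large heterogeneous populations of regret minimizers behave in real time. For a softmax version of regret matching, they found that heterogeneity disappears and that play converges to quantal response equilibria in weighted zero-sum and potential games. Similar homogenization occurs under smooth fictitious play [11], [12]. Their convergence theorem needs the softmax rule, and they leave RM⁺ open. Homogenization cannot help there, since a homogeneous population cycles exactly as a single agent does. This leads to the following questions: *can heterogeneity itself make a population of RM⁺ agents play Nash equilibrium? If so, how quickly may its supply run out?*

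***Our model.*** We use the population network games (PNGs) of [1], in discrete time and with simultaneous updates. Before round $t$, a fraction $\delta_t$ of every population is replaced by newcomers who learn from scratch. All agents in a population have the same payoffs, and no agent needs to know the game, the date or the turnover rate.

***Our Approach & Contributions.*** The argument is an accounting of payoffs. At time $t$, experienced agents move at speed about $t^{-1/2}$, and on average they lose at most about $t^{-1/2}$ per round against a fixed policy. Young agents have small regret vectors, so they react much faster and collect nearly the full best-response payoff. In a zero-sum game, the experienced agents must pay for these gains. When turnover is slow, young agents have mass of order $t\delta_t$. A persistent Nash gap is therefore impossible once $t\delta_t\gg t^{-1/2}$.

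Several earlier ideas are related. Lykouris et al. [13] prove that adaptive regret preserves welfare guarantees despite turnover, whereas here turnover causes convergence. Hopkins [14] shows that an aggregate of learners can behave differently from its members, and Leslie and Collins [15] obtain convergence by giving different players different time scales. Mutation stabilizes learning by pulling it toward a reference policy [16], but a summable turnover exerts only a finite total pull. Copies of a learner with staggered starts appear in [17], where their weights are learned. To our knowledge, no real-time guarantee covering all zero-sum games was known for the RM⁺ update without predictions or modified payoffs.

Our contributions are as follows.

- In every PNG, we bound a population's real-time Nash gap by its surplus over fixed policies, plus a small error (Theorem 1).
- We prove convergence to exact Nash equilibria in all weighted zero-sum PNGs for $0<\gamma<3/2$, with a bound independent of the network (Theorem 2).
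- For RM⁺ with exact payoffs we obtain faster rates, including $\tilde O(T^{-3/5})$ for the time average, and we cover potential games (Theorem 3). We also give conditions for last-iterate convergence (Theorem 4).
- We prove that the threshold $t^{-3/2}$ is sharp up to logarithmic factors (Theorem 5).

## II. Preliminaries

### A. Population Network Games

A PNG consists of a finite graph $(V,E)$ without isolated vertices, finite action sets $S_i$, and payoff matrices $A_{ij}$ with entries in $[-1,1]$. Vertex $i$ is a continuum of agents, $V_i$ is its set of neighbors, and $\Delta_i$ is the simplex over $S_i$. Let $d=\max_i|S_i|$. When the populations have mean policies $x=(x_j)_{j\in V}$, the payoff vector of population $i$ is

$$u_i(x)=\frac1{|V_i|}\sum_{j\in V_i}A_{ij}x_j. \tag{1}$$

The *gap* of a policy $y$ against a payoff vector $u$ is $g(y,u)=\max_a u(a)-\langle y,u\rangle$. The Nash gap of population $i$ is $G_i(x)=g(x_i,u_i(x))$, which is also the average of its members' individual gaps. A profile is a Nash equilibrium exactly when every $G_i$ vanishes. Unmarked norms are Euclidean, and $\tilde O$ hides logarithmic factors.

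### B. Regret Matching⁺ with Turnover

Let $\bar x^t$ be the profile of mean policies in round $t$, and put $u_i^t=u_i(\bar x^t)$. Each agent of population $i$ observes a vector $\xi^t\in[-1,1]^{S_i}$ whose conditional mean, given the agent's past, is $u_i^t$. Under *exact feedback*, $\xi^t=u_i^t$. Under *random pairing*, the agent meets one random member of each neighboring population and evaluates (1) at their realized actions.

An RM⁺ agent holds a regret vector $R\ge0$. Its policy and update are

$$x=R/\|R\|_1,\qquad R'=[R+r]^+,\qquad r=\xi-\langle x,\xi\rangle\mathbf 1. \tag{2}$$

Initial regret vectors may differ between agents. We require only that their norms lie in $[1/B,B]$ for some $B\ge1$.

The agents present in round 1 are the *founders*, and we set $\delta_1=1$. Departures are independent of the agents' experience. Let $x_{i,s}^t$ be the possibly random round-$t$ policy of an agent who enters population $i$ in round $s$ and never leaves. Then

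$$\bar x_i^t=\sum_{s\le t}w_s^t\,\mathbb E x_{i,s}^t,\qquad w_s^t=\delta_s\prod_{s<k\le t}(1-\delta_k). \tag{3}$$

This recursion defines a deterministic sequence $\bar x^t$. It also describes growth without departures. For example, $\delta_t=1/t$ corresponds to a linearly growing population.

**Algorithm 1: RM⁺ with turnover.** In each round $t$:

1. Replace a fraction $\delta_t$ of each population by agents with fresh regret vectors.
2. Let every agent play $R/\|R\|_1$ and observe its feedback.
3. Let every agent update its regrets by (2).

A *power schedule* is $\delta_t=ct^{-\gamma}$ for $t\ge2$, where $0<c\le1$ and $\gamma>0$.

## III. Modelling Regret Dynamics under Turnover

We first isolate two properties of individual agents and then derive an inequality for the population. Full proofs are in Appendix A.

The following one-step estimates are essentially known from work on potential games [20]–[22]; see in particular [22, Eqs. (3.1)–(3.2)].

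**Lemma 1 (One Step of RM⁺).** *In (2), let $\rho=\|R\|$, $\rho'=\|R'\|$ and $x'=R'/\|R'\|_1$. Then:*

*(a) $g(x,\xi)^2\le\|R'-R\|^2\le\rho'^2-\rho^2\le\min\{\|r\|^2,\,4\|R'-R\|_1\}$;*

*(b) $\|x'-x\|_1\le2\sqrt d\,\|R'-R\|/\rho'$;*

*(c) $\rho'-\rho\le\sqrt d\,\langle x'-x,\xi\rangle$.*

**Definition 1 (Regular Agents).** Let $K\ge1$. The agents are *$K$-regular* if for all $i$, all $y\in\Delta_i$ and all $s\le\tau\le t$, with $n=t-s+1$,

$$\mathbb E\sum_{k=\tau}^{t}\langle y-x_{i,s}^k,u_i^k\rangle\le K\sqrt n, \tag{R1}$$

$$\mathbb E\sum_{k=s}^{t-1}\|x_{i,s}^{k+1}-x_{i,s}^k\|_1\le K\sqrt{n\log(en)}. \tag{R2}$$

Condition (R1) bounds the regret on any interval in terms of the agent's age. For RM⁺ this is the tracking property of [4]. Condition (R2) limits the agent's total movement.

**Lemma 2 (Examples).** *The following agents are regular.*

1. *RM⁺ agents, with $K$ depending only on $B$ and $d$.*
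2. *Agents using projected gradient ascent [23] with step $1/\sqrt n$ in their $n$-th round, with $K=2d$.*
3. *Agents playing the current strategy of simultaneous CFR⁺, with exact feedback, in a two-player game of perfect recall viewed in normal form. Here $K$ is the number of information sets times the largest constant of the local RM⁺ learners.*

A *window* $I=\{t_0,\dots,t_1\}$ of $T$ rounds is *admissible* if the agents present in round $t_0$ have previously played at most $T$ rounds on average. Every window $[1,T]$ is admissible. Define

$$D=1+\sum_{t_0<t\le t_1}\delta_t,\qquad L=\frac TD,\qquad \delta=\min_{t\in I}\delta_t,\qquad H=\delta L^{3/2},\qquad \kappa=K\sqrt{\log(2eL)}. \tag{4}$$

Thus $L$ is a typical length of stay. The quantity $H$ compares the inflow $\delta L$ during one stay with the regret per round $L^{-1/2}$. We always have $L\ge1$, $\delta L\le1$ and $H\le\sqrt L$.

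The average real-time gap of population $i$, and its surplus over a fixed policy $y$, are

$$G_i[I]=\frac1T\sum_{t\in I}G_i(\bar x^t),\qquad \pi_i(y)=\frac1T\sum_{t\in I}\langle\bar x_i^t-y,u_i^t\rangle .$$

Note that $G_i[I]$ averages the gaps of the profiles actually played. It is not the gap of their average.

**Theorem 1 (Gap–Surplus Inequality).** *Consider any PNG with $K$-regular agents and an admissible window with $H\ge1$. Let $\epsilon\in[H^{-4/5},1]$ and $\mu=\delta\lfloor\epsilon L\rfloor$. Then $0<\mu\le1$, and for all $i$ and all $y\in\Delta_i$,*

$$G_i[I]\le48\kappa\,\epsilon^{1/4}+\Big(\frac2\mu-1\Big)\pi_i(y). \tag{5}$$

**Corollary 1 (Best Responses or Strict Surplus).** *In any PNG with regular agents, on an admissible window with $\delta>0$, each population satisfies either $G_i[I]\le96\kappa H^{-1/5}$ or*

$$\min_{y\in\Delta_i}\pi_i(y)\ge\frac{\delta L}{8}\cdot\frac{G_i[I]^5}{(96\kappa)^4}.$$

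A population that does not nearly best-respond in real time must therefore have strictly negative regret. An alternative of this type was proved for optimistic mirror descent in bimatrix games [19]. Here it arises without any agent making a prediction.

## IV. Convergence Analysis in Weighted Zero-Sum and Potential Population Network Games

Fix weights $\omega_i>0$ with sum one. Write $G=\sum_i\omega_iG_i$ and $G[I]=\sum_i\omega_iG_i[I]$.

**Definition 2 (Weighted Zero-Sum PNG).** A PNG is *weighted zero-sum* if $\sum_i\omega_i\langle x_i,u_i(x)\rangle=0$ for every profile $x$.

**Definition 3 (Weighted Potential PNG).** A PNG is *weighted potential* if some function $\Phi$ satisfies $\Phi(y_i,x_{-i})-\Phi(x)=\omega_i\langle y_i-x_i,u_i(x)\rangle$ for all $i$, $x$ and $y_i$.

We can now state the main convergence result. Full proofs for this section are in Appendix B.

**Theorem 2 (Convergence to Nash Equilibria).** *In every weighted zero-sum PNG with $K$-regular agents, every admissible window satisfies*

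$$G[I]\le48\kappa H^{-1/5}.$$

*In particular, under a power schedule with $0<\gamma<3/2$,*

$$\frac1T\sum_{t=1}^TG(\bar x^t)=\tilde O(T^{-\nu/5}),\qquad \nu=\min\{\gamma/2,\ 3/2-\gamma\}.$$

*Hence $\bar x^t$ approaches the set of Nash equilibria outside a set of rounds of density zero.*

***Proof Sketch.***

(1) **The aggregate moves slowly.** By (R2), payoffs change by $\tilde O(L^{-1/2})$ per round on average.

(2) **Young agents track it.** By (R1), agents younger than $\epsilon L$ have average gap $\tilde O(\epsilon^{1/4})$.

(3) **Their gains are retained.** By (R1) again, agents give back little in the rest of their lives. This yields (5).

(4) **There is no surplus to share.** In a zero-sum game, the weighted surplus over a Nash equilibrium is nonpositive. ∎

This mode of convergence is also called random-iterate convergence [25]. We note three consequences.

- For constant turnover $\delta$, we get $\limsup_TG[1,T]\le48K\delta^{1/10}\sqrt{\log(2e/\delta)}$. The long-run gap thus tends to zero as $\delta\downarrow0$, although it can be positive at $\delta=0$.
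- Even the schedule $\delta_t=t^{-3/2}\log^3t$ suffices, since then $H\asymp\log^3T$.
- On windows $[1,T]$, the proof applies (R1) to founders only with $\tau=1$. The founders may therefore use a rule such as Hedge with learning rate $t^{-1/2}$. An arbitrarily small total mass of RM⁺ newcomers still brings the population to equilibrium.

With exact feedback, the structure of RM⁺ gives more.

**Theorem 3 (RM⁺ with Exact Feedback).** *Suppose all agents use RM⁺ with exact feedback, under a power schedule.*

*(i) In a weighted zero-sum PNG with $\gamma<3/2$, we have $G[1,T]=\tilde O(T^{-2\nu/5})$. For $\gamma=1$, this is $\tilde O(T^{-1/5})$, and moreover*

$$G\Big(\frac1T\sum_{t\le T}\bar x^t\Big)=\tilde O(T^{-3/5}).$$

*(ii) In a weighted potential PNG, $G[1,T]=\tilde O(T^{-\min\{\gamma,1\}/4})$.*

Part (i) improves the usual $T^{-1/2}$ guarantee for the average of RM⁺. In potential games RM⁺ already converges without turnover [20]–[22], and part (ii) shows that the average real-time gap still vanishes with it.

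We next remove the exceptional rounds.

**Definition 4 (Exciting Feedback).** Feedback is *exciting* if there is $\sigma>0$ such that, whenever $G(\bar x^t)\le\sigma$, every agent of every population $i$ has

$$\mathbb E[\max_a\xi^t(a)\mid\text{past}]\ge\max_au_i^t(a)+\sigma .$$

Random pairing is exciting if, at each Nash equilibrium, no population has a single action that is a best reply to all the action profiles it can meet. This follows from continuity and compactness of the Nash set. The condition holds in matching pennies and in rock-paper-scissors.

It also holds in every two-population zero-sum game with distinct payoff entries and no pure equilibrium. In such a game, an action that is always a best reply would be the unique best reply. The other population would then have a unique best reply too, and the equilibrium would be pure.

**Theorem 4 (Last-Iterate Convergence).** *Consider a weighted zero-sum PNG under a power schedule with $0<\gamma<3/2$. Suppose that all agents use RM⁺ and feedback is exciting, or that all use projected gradient ascent as in Lemma 2, with any feedback. Then $G(\bar x^t)\to0$ as $t\to\infty$.*

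## V. Sharpness of the Threshold in Rock-Paper-Scissors

We test the threshold analytically on a standard example. Two populations play rock-paper-scissors, with $A_{12}=A_{21}=A$ and

$$Ax=\big(x(3)-x(2),\ x(1)-x(3),\ x(2)-x(1)\big).$$

All agents use RM⁺ with exact feedback. Founders start from the regret vector $(M,0,0)$, and newcomers start from $(1,1,1)$.

**Theorem 5 (Persistent Cycling).** *There are absolute constants $M,c_0,g_0>0$ with the following property. If $\delta_t\le c_0t^{-3/2}$ for all $t\ge2$, then $G(\bar x^t)\ge g_0$ for every $t$.*

***Proof Sketch.***

(1) **The founders rotate** around the equilibrium, and their regret norm grows like $\sqrt t$.

(2) **Newcomers lose their speed.** Each revolution increases their regret norm, until it is comparable to the founders' norm.

(3) **Slow agents cannot profit from a small cycle.** Each clipping moves their centered regret vector closer to that of the founders, which limits their total gain.

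(4) **Too few fast agents remain.** Their mass is a small multiple of $t^{-1/2}$, which cannot stop the cycle. ∎

Appendix C gives the full proof. Together with Theorem 2, this determines the exponent. For $\gamma>0$, RM⁺ satisfies $G[1,T]\to0$ for all weighted zero-sum PNGs, all $c\in(0,1]$ and all permitted initial regrets **if and only if $\gamma<3/2$**.

## VI. Discussion

In [1], convergence is obtained by showing that heterogeneity disappears. For RM⁺ in zero-sum games, it is the renewal of heterogeneity that produces convergence, and the limit consists of exact Nash equilibria.

The pairwise structure plays a small role. Theorem 1 uses it only to bound payoff changes by policy changes. It therefore holds in multiplayer normal-form games with $\kappa$ multiplied by $|V|$. Theorem 2 then holds whenever some profile satisfies inequality (10) below.

The results have limits. For RM⁺ with exact feedback, we do not prove convergence along every round. Sharpness is proved only for exact feedback. Our rates are slower than those of predictive algorithms [8], [9], and we do not claim that they are optimal. Finite populations with random departures, zero initial regrets, and newcomers who use unclipped regret matching are not covered.

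## Appendix A. Omitted Proofs in Section III

### Proof of Lemma 1

Let $v=R'-R$, and let $\chi=v-r\ge0$ be the amount added by clipping. Then $\langle R,r\rangle=0$ and $\langle R',\chi\rangle=0$.

An action $a$ maximizing $\xi$ has $v(a)=g(x,\xi)$. Also, $\rho'^2-\rho^2=\|v\|^2+2\langle R,\chi\rangle\ge\|v\|^2$, and $\rho'^2\le\|R+r\|^2=\rho^2+\|r\|^2$.

Next, $\rho'^2=\langle R',R+r\rangle\le\rho'\rho+\langle R',r\rangle$, so

$$\rho'(\rho'-\rho)\le\langle R',r\rangle=\langle v,r\rangle=\|R'\|_1\langle x'-x,\xi\rangle .$$

This gives (c). It also gives $\rho'^2-\rho^2\le2\langle v,r\rangle\le4\|v\|_1$, which completes (a). Part (b) follows from $x'-x=(v-\langle\mathbf 1,v\rangle x)/\|R'\|_1$. ∎

### Proof of Lemma 2

Since feedback is unbiased, we may replace $u_i^k$ by $\xi^k$ in (R1).

*RM⁺.* After $n$ updates, the regret norm is at most $B+2\sqrt{dn}$. Because $r\le R'-R$ and $R\ge0$, the regret on any interval is at most the norm at its end. This proves (R1).

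Lemma 1 gives $\|x'-x\|_1^2\le4d(1-\rho^2/\rho'^2)\le8d\log(\rho'/\rho)$. Over the first $n$ updates, therefore,

$$\sum\|x'-x\|_1^2\le8d\log\big(B^2+2B\sqrt{dn}\big)\le K^2\log(en) \tag{6}$$

for a suitable $K=K(B,d)$. Cauchy–Schwarz gives (R2).

*Projected gradient ascent.* In the agent's $n$-th round, nonexpansiveness of the projection gives

$$\langle y-x,\xi\rangle\le\tfrac{\sqrt n}2\big(\|y-x\|^2-\|y-x'\|^2\big)+\tfrac d{2\sqrt n},\qquad \|x'-x\|_1\le\tfrac d{\sqrt n}. \tag{7}$$

Summing and using $\|y-x\|^2\le2$ proves both conditions.

*CFR⁺.* This algorithm runs (2) at each information set, with counterfactual values in $[-1,1]$. Under perfect recall, the regret over any set of rounds is at most the sum of the positive parts of the local regrets over those rounds [24]. This gives (R1). The induced mixed strategy is the product of the local policies. Its $\ell_1$ movement is at most the sum of their movements, which gives (R2). ∎

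### Proof of Theorem 1

Put $\ell=\lfloor\epsilon L\rfloor$. Since $H\le\sqrt L$, we have $\epsilon L\ge L^{3/5}\ge1$. Thus $\ell\ge\epsilon L/2$ and $0<\mu\le1$.

Fix a population and drop its index. Represent it by one *seat*, which receives a new occupant before round $t$ with probability $\delta_t$, independently of everything else. If $x^t$ is the occupant's policy, then $\bar x^t=\mathbb Ex^t$ by (3). Conditions (R1) and (R2) remain valid after conditioning on the replacement times.

The expected number of occupants during $I$ is $D$. Let $n_j$ be the total number of rounds that the $j$-th of them has played when it leaves or the window ends. Admissibility gives $\mathbb E\sum_jn_j\le2T$. By Cauchy–Schwarz and the bound $\log(en)\le\log(2eL)+n/(2L)-1$,

$$\mathbb E\sum_j\sqrt{n_j}\le T\sqrt{2/L},\qquad \mathbb E\sum_j\log(en_j)\le D\log(2eL). \tag{8}$$

**Step 1: payoffs vary slowly.** A replacement moves the seat's policy by at most 2. By (R2), (8) and Cauchy–Schwarz, the total $\ell_1$ movement of $\bar x^t$ within $I$ is at most

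$$K\sqrt{2TD\log(2eL)}+2D\le4\kappa T/\sqrt L .$$

This holds for every population. Hence (1) gives

$$W:=\sum_{t_0\le t<t_1}\|u^{t+1}-u^t\|_\infty\le4\kappa T/\sqrt L .$$

**Step 2: young agents have small gaps.** For $t_0<s\le t_1$, let $I_s=I\cap[s,s+\ell)$, and let $W_s$ be the variation of $u^t$ within $I_s$. Define

$$Y_s=\mathbb E\sum_{t\in I_s}g(x_s^t,u^t),\qquad Y=\frac1{T\ell}\sum_sY_s .$$

We use the standard blocking argument for dynamic regret [18]. Let $b=\lceil(\ell L)^{1/4}\rceil$. Since $L\le(2\ell)^{5/3}$, we have $b\le2\ell$. Thus $I_s$ splits into at most $3\ell/b$ blocks of length at most $b$.

In each block, apply (R1) to an action that is optimal in the block's first round. In every round of the block, the gap of that action is at most twice the variation within the block. Therefore

$$Y_s\le(3\ell/b)K\sqrt\ell+2bW_s .$$

Since $\sum_sW_s\le\ell W$, we obtain

$$Y\le3K\sqrt\ell/b+8\kappa b/\sqrt L\le19\kappa\epsilon^{1/4}.$$

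**Step 3: accounting.** Independently mark an occupant who enters at $s\in(t_0,t_1]$ with probability $\delta/\delta_s$. Call round $t$ *young* if its occupant is marked and entered at a round $s$ with $t\in I_s$. This event has probability

$$p_t=\delta\sum_{s:\,t\in I_s}\ \prod_{s<k\le t}(1-\delta_k).$$

If $t\ge t_0+\ell$ and $\sum_{t-\ell<k\le t}\delta_k\le1/2$, then $p_t\ge\mu/2$. By Markov's inequality, the number of other rounds is at most $\ell+2\ell(D-1)\le2\epsilon T$.

Let $h^t=g(y,u^t)\in[0,2]$, so that $\langle x^t-y,u^t\rangle=h^t-g(x^t,u^t)$. The expected surplus from young rounds is then at least $\sum_tp_th^t-\delta\sum_sY_s$.

For each occupant, its remaining rounds in $I$ form an interval. By (R1) and (8), their total expected surplus is at least $-TQ$, where $Q=K\sqrt{2/L}$.

Finally, the average of $h^t$ over $I$ is $G_i[I]+\pi_i(y)$. Combining these facts gives

$$\pi_i(y)\ge\frac\mu2\big(G_i[I]+\pi_i(y)-4\epsilon\big)-\mu Y-Q .$$

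Equivalently,

$$G_i[I]\le4\epsilon+2Y+\frac{2Q}\mu+\Big(\frac2\mu-1\Big)\pi_i(y). \tag{9}$$

Since $2Q/\mu\le4\sqrt2K/(\epsilon H)\le6\kappa\epsilon^{1/4}$, inequality (5) follows. ∎

### Proof of Corollary 1

If the first alternative fails, then $\epsilon=(G_i[I]/96\kappa)^4$ lies in $[H^{-4/5},1]$. Inequality (5) gives $\pi_i(y)\ge\mu G_i[I]/4$, and $\mu\ge\delta\epsilon L/2$. ∎

## Appendix B. Omitted Proofs in Section IV

Constants $C$ may depend on the game, the weights, $B$, $\sigma$ and the schedule. For a power schedule, let $\Lambda_t=\min\{t,1/\delta_t\}$. The occupant in round $t$ has already played at least $k$ rounds with probability at most $(1-\delta_t)^k$. Its mean age, including the current round, is therefore at most $\Lambda_t$.

### Proof of Theorem 2

Let $x^*$ be a Nash equilibrium. Applying Definition 2 at $x$, $x^*$ and their midpoint gives

$$\sum_i\omega_i\langle x_i^*,u_i(x)\rangle=-\sum_i\omega_i\langle x_i,u_i(x^*)\rangle\ge0,$$

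where the inequality is the Nash condition. Hence, for every $x$,

$$\sum_i\omega_i\langle x_i-x_i^*,u_i(x)\rangle\le0. \tag{10}$$

In particular, $\sum_i\omega_i\pi_i(x_i^*)\le0$.

If $H\ge1$, sum (5) with weights $\omega_i$, taking $y=x_i^*$ and $\epsilon=H^{-4/5}$. If $H<1$, the claim follows from $G\le2$.

On $[1,T]$, a power schedule has $L\asymp T^\gamma$, $T/\log T$ or $T$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Thus $H$ has order $T^\nu$, up to logarithms. Finally, a nonnegative sequence whose averages tend to zero converges to zero outside a set of density zero. By compactness, a vanishing gap implies a vanishing distance to the Nash set. ∎

### Proof of Theorem 3

**(i)** Take $I=[1,T]$ with $T$ large, and $\epsilon=H^{-4/5}$. We improve the terms $Y$ and $Q$ in (9).

By Lemma 1(c) and summation by parts, an agent entering at $s$ has regret norm at most $B+\sqrt d(2+W_s)$ at the end of $I_s$. By Lemma 1(a) and Cauchy–Schwarz, $Y_s$ is at most $\sqrt\ell$ times this bound. Since $\ell\ge H^{6/5}/2$,

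$$Y\le C\big(\ell^{-1/2}+\kappa\sqrt\epsilon\big)\le C\kappa H^{-2/5}.$$

Let $\rho_j$ be the final regret norm of occupant $j$. It bounds that occupant's regret on every interval, so (9) holds with $Q_i=T^{-1}\mathbb E\sum_j\rho_j$ in place of $Q$.

In one round, each regret coordinate rises by at most the agent's gap. The total decrease of a coordinate is at most its initial value plus its total increase. The last bound in Lemma 1(a) therefore gives

$$\rho_j^2\le C\Big(1+\sum_tg(x^t,u^t)\Big),$$

where the sum runs over that occupant's rounds. By Cauchy–Schwarz,

$$Q_i\le C\Big(L^{-1}+\sqrt{G_i[I]/L}\Big).$$

Now sum (9) with weights $\omega_i$, using (10), concavity of the square root, and $\mu\ge\frac12H^{1/5}L^{-1/2}$. This yields

$$G[I]\le C\kappa H^{-2/5}+CH^{-1/5}\sqrt{G[I]},$$

and hence $G[I]\le C\kappa H^{-2/5}$.

Let $\hat x$ be the time average of $\bar x^t$. Linearity and the zero-sum identity give

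$$G(\hat x)=-\sum_i\omega_i\min_y\pi_i(y)\le\sum_i\omega_iQ_i .$$

For $\gamma=1$, the right side is $\tilde O(T^{-3/5})$.

**(ii)** Changing one population at a time shows that $\Phi$ has range at most 2 and that

$$\Big|\Phi(y)-\Phi(x)-\sum_i\omega_i\langle y_i-x_i,u_i(x)\rangle\Big|\le\sum_i\|y_i-x_i\|_1^2 .$$

Let $x^{t+}$ and $\rho^{t+}$ be the policy and norm of the round-$t$ occupant after its update. Then $\|\bar x^{t+1}-\mathbb Ex^{t+}\|_1\le2\delta_{t+1}$. By (6) and (8), each population satisfies

$$\sum_{t\le T}\|\bar x^{t+1}-\bar x^t\|_1^2\le CD\log(2eL).$$

Telescoping $\Phi$ and applying Lemma 1(c) gives, in each population,

$$\mathbb E\sum_{t\le T}(\rho^{t+}-\rho^t)\le CD\log(2eL).$$

Lemma 1(a) gives $g(x^t,u^t)^2\le2\rho^{t+}(\rho^{t+}-\rho^t)$, and the mean-age bound gives $\mathbb E\rho^{t+}\le C\sqrt{\Lambda_T}$. By Cauchy–Schwarz,

$$G_i[1,T]^2\le C\sqrt{\Lambda_T}\,\log(2eL)/L=\tilde O\big(T^{-\min\{\gamma,1\}/2}\big).\qquad∎$$

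### Proof of Theorem 4

We show that a near-equilibrium round occurs shortly before $t$, and that the population cannot move far in between.

**Step 1: a common estimate for both rules.** For RM⁺, set $\rho=\|R\|$ and $\Psi(y)=\rho\|y\|-\langle y,R\rangle$. For gradient ascent in the agent's $n$-th round, set $\rho=\sqrt n$ and $\Psi(y)=\frac\rho2\|y-x\|^2$. With primes denoting updated values, both rules satisfy

$$\begin{gathered}0\le\rho'^2-\rho^2\le C,\qquad C^{-1}\rho\|y-x\|^2\le\Psi(y)\le C\rho\|y-x\|,\\ \langle y-x,\xi\rangle\le\Psi(y)-\Psi'(y)+C(\rho'-\rho).\end{gathered} \tag{11}$$

For gradient ascent, the last inequality follows from (7). For RM⁺, it follows from $r\le R'-R$. The bounds on $\Psi$ for RM⁺ follow from

$$\Psi(y)=\tfrac12\rho\|y\|\,\Big\|\frac y{\|y\|}-\frac x{\|x\|}\Big\|^2,$$

because Euclidean normalization is bi-Lipschitz on the simplex.

**Step 2: a recent good round.** Fix $\eta\in(0,1/16)$ and let $t\to\infty$. Put $\Lambda=\Lambda_t$, and let $I$ be the window of $\lceil\Lambda\rceil$ rounds starting at $t-\lfloor\Lambda/2\rfloor$. This window is admissible. On it, $\delta_k\asymp\delta_t\le1/\Lambda$, so $D=O(1)$ and $H\asymp t^\nu$.

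Theorem 2 gives $G[I]\to0$. Thus, for large $t$, there are a round $\tau\in[t-\eta\Lambda,t]$ and a Nash equilibrium $x^*$ with $\|\bar x_i^\tau-x_i^*\|_1\le\eta$ for all $i$.

In each population, take the transition kernel of a maximal coupling of $\bar x_i^\tau$ and $x_i^*$. Apply it to the occupant's policy $x^\tau$. The result is a random policy $y$, determined at round $\tau$, with

$$\mathbb Ey=x_i^*,\qquad \mathbb E\|y-x^\tau\|_1\le\eta .$$

**Step 3: stability.** Let $\tau'$ be the first replacement round after $\tau$, or $t$ if that is earlier. Define $y^k=y$ for $k<\tau'$ and $y^k=x_i^*$ afterwards. Replacements are independent of $y$, so $\mathbb Ey^k=x_i^*$. By (10),

$$0\le\sum_i\omega_i\,\mathbb E\sum_{k=\tau}^{t-1}\langle y_i^k-x_i^k,u_i^k\rangle .$$

The expected number of later occupants is at most $C\eta$, and together they play at most $\eta\Lambda$ rounds in this sum. By (R1) and Cauchy–Schwarz, they contribute at most $C\eta\sqrt\Lambda$.

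By unbiasedness and (11), the first occupant contributes at most

$$\mathbb E\big[\Psi^\tau(y)-\Psi^{\tau'}(y)\big]+C\sqrt{\eta\Lambda},$$

where both values of $\Psi$ refer to that occupant. Since $\mathbb E(\rho^\tau)^2\le C\Lambda$, Cauchy–Schwarz gives $\mathbb E\Psi^\tau(y)\le C\sqrt{\eta\Lambda}$. Consequently, in every population,

$$\mathbb E\Psi^{\tau'}(y)\le C\sqrt{\eta\Lambda}. \tag{12}$$

**Step 4: most agents have large $\rho$.** With probability at least $1-C\sqrt\eta$, no replacement occurs in $(\tau-\sqrt\eta\Lambda,t]$. For gradient ascent, this event implies $(\rho^\tau)^2\ge\sqrt\eta\Lambda/C$.

For RM⁺, all but $o(\Lambda)$ rounds of this interval have $G(\bar x^k)\le\sigma$. In each such round, excitation and Lemma 1(a) give

$$\mathbb E[\rho'^2-\rho^2\mid\text{past}]\ge\sigma^2 .$$

The increments are bounded. Chebyshev's inequality for their martingale part therefore gives the same lower bound on $(\rho^\tau)^2$, outside a further event of probability $o(1)$.

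On the remaining event we have $\tau'=t$. Combining (11) and (12) gives

$$\|\bar x_i^t-x_i^*\|^2\le\mathbb E\|x^t-y\|^2\le C\eta^{1/4}+o(1).$$

Since $\eta$ was arbitrary, the theorem follows. ∎

## Appendix C. Omitted Proof in Section V

### Proof of Theorem 5

Here $c,C,c_1,C_1$ denote positive absolute constants. Step 3 determines an absolute constant $\theta>0$. We then choose $\alpha$ small in terms of $\theta$, $M$ large in terms of $\alpha$, and finally $c_0$ small in terms of all three.

By symmetry, the two populations stay identical. Thus $u^t=A\bar x^t$, and $\langle\mathbf 1,u^t\rangle=\langle\bar x^t,u^t\rangle=0$. Write $z^\perp$ for the projection of $z$ onto the plane $\mathbf 1^\perp$. We have $A\mathbf 1=0$, and on this plane $A$ is $\sqrt3$ times a quarter turn. Newcomers have total mass at most $\sum_{t\ge2}\delta_t\le2c_0$.

Let $F^t$ and $f^t$ be the founders' regret vector and policy. Put $P_t=\|F^t\|$ and $a_t=\|(f^t)^\perp\|$. Let $\rho_s^t$ be the regret norm of the cohort that enters in round $s\ge2$. Call this cohort *settled* at $t$ if $P_s\le P_t/4$. Since $P_t$ is nondecreasing, a settled cohort stays settled.

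We prove two statements by induction on $t$:

- **(I)** $a_t\ge\alpha$.
- **(II)** Every cohort settled at $t$ has $\rho_s^t\ge\theta P_t$.

Statement (I) proves the theorem, because $G(\bar x^t)=\max_bu^t(b)\ge c\alpha$. Both statements hold at $t=1$. Assume that they hold through round $t$.

**Step 1: the founders rotate.** For $k\le t$, both $u^k$ and the founders' instantaneous regret $r$ equal $Af^k+O(c_0)$. Also $\|Af^k\|=\sqrt3a_k$, and $c_0\ll\alpha\le a_k$. Lemma 1 gives

$$ca_k^2\le P_{k+1}^2-P_k^2\le Ca_k^2,\qquad \|f^{k+1}-f^k\|\le Ca_k/P_k. \tag{13}$$

Let $v=F^{k+1}-F^k$. Each coordinate of $v$ is zero or has the sign of the corresponding coordinate of $r$, and $v$ agrees with $r$ where $r$ is positive. Hence $\langle v,r\rangle\ge ca_k^2$. Since $\|v\|\le Ca_k$, it follows that $\langle v,Af^k\rangle\ge ca_k^2$.

The vector $Af^k$ points in the angular direction at $(F^k)^\perp$, and $\|(F^k)^\perp\|\asymp a_kP_k$. Therefore the polar angle of $(f^k)^\perp$ advances by between $c/P_k$ and $C/P_k$ in each round.

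By (13), $c\alpha^2k\le P_k^2\le CM^2k$ for $k\le t+1$. A cohort that is unsettled at $k$ thus has $s\ge c\alpha^2k/M^2$. For $k\le t$, this gives

$$\delta_{k+1}+\sum_{\substack{2\le s\le k\\ s\text{ unsettled at }k}}\delta_s\le\frac{Cc_0M}{\alpha\sqrt k}\le\frac{\sqrt{c_0}}{P_k}. \tag{14}$$

**Step 2: the best action changes at a definite speed.** Split time into consecutive blocks, where a block starting at round $k$ has $\lceil C_1P_k\rceil$ rounds. Consider a block contained in $[1,t]$, and write $a,P$ for the values at its start.

By (13), throughout the block $P_k\le2P$, and $a_k$ stays within a constant factor of $a$. Choose $C_1$ so that the angle advances by at least $4\pi$ in the block. The block then contains a complete passage of $f^\perp$ through the directions within $15^\circ$ of $(1,-1,0)$.

During this passage, $Af$ lies within $15^\circ$ of $(1,1,-2)$. So the first two coordinates of $u$ and of $r$ are at least $ca$, and their third coordinates are at most $-ca$. Moreover, $f(3)\ge\frac13-\frac23\sin15^\circ>0.16$, so the founders are not clipped. Since $\langle\mathbf 1,r\rangle=O(c_0)$,

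$$f^{k+1}(3)-f^k(3)=\frac{r(3)-f^k(3)\langle\mathbf 1,r\rangle}{\|F^{k+1}\|_1}\in[-Ca/P,\,-ca/P].$$

By (II) and Lemma 1(b), settled cohorts change $\bar x$ by at most $Cc_0/(\theta P)$ per round. By (14), unsettled cohorts and replacements change it by at most $C\sqrt{c_0}/P$. Both amounts are negligible compared with $a/P$. Hence

$$q_k:=u^k(2)-u^k(1)=1-3\bar x^k(3)$$

increases by between $ca/P$ and $Ca/P$ in each round of the passage. It starts below $-ca$ and ends above $ca$.

There is therefore a round $k_0$ with $q_{k_0}\le0<q_{k_0+1}$, at least $2c_1P$ rounds from either end of the passage. For integers $2\le m\le c_1P$ and $m\le j\le2m$, action 1 beats both other actions by at least $cam/P$ in round $k_0-j$. Action 2 does the same in round $k_0+j$.

**Step 3: proof of (II) at $t+1$.** Take a cohort present at the start of the block, with norm $\rho$. Put $\tilde\rho=\min\{\rho,P\}\ge1$ and $m=\lfloor c_1\sqrt{\tilde\rho P}\rfloor$. Then $m\ge2$ for large $M$. Let $\rho',P'$ be the norms after the block. There are two cases.

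- The cohort gives action 1 probability at most $2/3$ in all rounds $k_0-j$ with $m\le j\le2m$, or it does so for action 2 in all the rounds $k_0+j$. Its gap is then at least $cam/P$ in $m$ rounds. Lemma 1(a) gives $\rho'^2-\rho^2\ge ca^2m^3/P^2$.
- Otherwise, its policy moves by at least $1/3$ within $4m$ rounds. Lemma 1(a), Lemma 1(b) and Cauchy–Schwarz give $\rho'^2-\rho^2\ge c\tilde\rho^2/m$.

In both cases $\rho'^2\ge\tilde\rho^2+ca^2\tilde\rho^{3/2}P^{-1/2}$. Taking fourth roots, and using (13) for the founders, we get

$$\sqrt{\rho'}\ge\sqrt{\tilde\rho}+ca^2P^{-1/2},\qquad \sqrt{P'}\le\sqrt P+Ca^2P^{-1/2}.$$

Thus, for an absolute constant $\lambda\in(0,1]$,

$$\sqrt{\min\{\rho',P'\}}\ge\sqrt{\min\{\rho,P\}}+\lambda\big(\sqrt{P'}-\sqrt P\big).$$

Sum this over the blocks contained in $[s,t]$. The incomplete blocks at the two ends increase $\sqrt P$ by at most $CM^{-1/2}\le1$. For a cohort settled at $t+1$, we obtain

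$$\sqrt{\rho_s^{t+1}}\ge\lambda\big(\sqrt{P_{t+1}}-\sqrt{P_s}\big)-1\ge\tfrac\lambda4\sqrt{P_{t+1}}.$$

This proves (II) with $\theta=\lambda^2/16$. The choice is not circular, because $\theta$ entered the earlier steps only through the required smallness of $c_0$.

**Step 4: proof of (I) at $t+1$.** Suppose that $a_{t+1}<\alpha$. Let $\tau\le t$ be the last round with $a_\tau\ge2\alpha$, which exists because $a_1=\sqrt{2/3}$. By (13), $a_k\le3\alpha$ on $[\tau,t+1]$, so the founders are not clipped there.

Since $\langle\mathbf 1,u\rangle=0$, an update with clipping vector $\chi$ satisfies

$$\|R'\|_1=\|R\|_1-3\langle x,u\rangle+\|\chi\|_1. \tag{15}$$

The founders have $\|F^k\|_1=P_k(\frac13+a_k^2)^{-1/2}$, and $P_k$ is nondecreasing. Their loss is therefore

$$-\sum_{k=\tau}^t\langle f^k,u^k\rangle=\tfrac13\big(\|F^{t+1}\|_1-\|F^\tau\|_1\big)\ge c\alpha^2P_{t+1}\ge c\alpha^3\sqrt t. \tag{16}$$

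This loss must be collected by newcomers. Indeed, $\langle\bar x^k,u^k\rangle=0$ gives

$$-\langle f^k,u^k\rangle=\sum_{2\le s\le k}\phi_s\langle x_s^k,u^k\rangle,\qquad \phi_s=\frac{w_s^k}{w_1^k}=\frac{\delta_s}{w_1^s}\le2\delta_s ,$$

and $\phi_s$ does not depend on $k$. By (14), the unsettled terms contribute at most

$$\sum_{k\le t}2\sqrt{c_0}/P_k\le C\sqrt{c_0t}/\alpha .$$

Now follow a cohort from the first round $\tau'\in[\tau,t]$ at which it is settled, and put $Z=(R-F)^\perp$. The cohort and the founders receive the same payoffs, and the founders are not clipped. Hence $Z'=Z+\chi^\perp$.

By (II), throughout $[\tau',t+1]$ we have $\|F^\perp\|\le3\sqrt3\alpha P\le\rho/6$. In particular, $\|Z\|\le2\rho$. If $\chi(b)>0$, then $R'(b)=0$, so

$$Z'(b)\le-\rho'/3+\rho'/6=-\rho'/6 .$$

It follows that

$$\|Z\|\,\|Z'\|\ge\langle Z,Z'\rangle=\|Z'\|^2-\langle Z',\chi\rangle\ge\|Z'\|^2+\tfrac{\rho'}6\|\chi\|_1 .$$

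Thus $\|\chi\|_1\le12(\|Z\|-\|Z'\|)$ in each round, and the cohort's total clipping on $[\tau',t]$ is at most $24\rho_s^{\tau'}$. By (15), its total payoff on that interval is at most $C\rho_s^{\tau'}\le C\sqrt t$. Since $\sum_s\phi_s\le4c_0$, all the settled terms contribute at most $Cc_0\sqrt t$.

Comparing these bounds with (16) gives $c\alpha^3\le C\sqrt{c_0}/\alpha+Cc_0$, which is false for small $c_0$. Hence (I) holds at $t+1$, and the induction is complete. ∎
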